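# Plug-and-Play Replugged: A Hidden Cost Function and Dimension-Free Rates for Consensus Equilibria with Area-Contracting Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus equilibrium (CE) fuses denoisers and data models by solving a fixed point equation $T(x)=x$ that need not come from a cost function. The standard global guarantees assume that $T$ is nonexpansive, which rules out multiple isolated equilibria, or build a cost function into the agents.

In this paper we treat Lipschitz maps for which the two largest eigenvalues of the symmetrized Jacobian sum to at most $2-\delta$, with $\delta>0$. Equivalently, the flow of $T-I$ contracts areas. One direction may expand, and it may vary from point to point. We show that every such problem has a hidden cost function, whose critical points are the equilibria and which Mann iteration with a small fixed step decreases. If $T$ maps a bounded closed convex set into itself, the iterates converge in norm, even in Hilbert space. They reach residual $\varepsilon$ in $O(\varepsilon^{-p})$ steps, where $p<2$ and all constants are independent of the dimension.

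We also show where such guarantees end. Consider self-maps of a Euclidean ball whose Jacobian has its $k$ largest singular values of average at most one. The case $k=1$ is the classical nonexpansive one. For $k=2$ we prove that $O(\varepsilon^{-3})$ evaluations suffice in every dimension. For $k=3$, every randomized algorithm needs a number of evaluations exponential in the dimension to reach a certain constant residual, even if the Jacobian has rank at most two.

## 1. Introduction

Plug-and-Play methods [19] replace a proximal map in a reconstruction algorithm by a denoiser. Buzzard, Chan, Sreehari and Bouman [3] gave the result a meaning independent of the algorithm. Given agents $F_1,\dots,F_N:\mathbb R^n\to\mathbb R^n$ and positive weights $\mu_i$ summing to one, a *consensus equilibrium* is a solution of
$$F_i(x^*+u_i^*)=x^*\quad(i=1,\dots,N),\qquad \sum_i\mu_iu_i^*=0 .$$
Let $\mathbf F$ apply the agents blockwise, and let $\mathbf G_\mu$ replace each block by the weighted average of the blocks. They showed that equilibria correspond to fixed points of
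$$T=(2\mathbf G_\mu-I)(2\mathbf F-I).\tag{1}$$
The basic solver is Mann iteration,
$$x_{k+1}=(1-\rho)x_k+\rho T(x_k).\tag{2}$$

For nonexpansive $T$ with a fixed point, (2) converges globally. For other maps, [3] proves local convergence and observes convergence in an expansive experiment. It also notes that when there are several equilibria, no objective is available to compare them. This leaves the following problem.

**Question:** If the agents are neither nonexpansive nor derived from a cost function, when can an equilibrium still be found, from an arbitrary start, with a number of agent calls independent of the image size?

For nonexpansive maps, Mann iteration reaches residual $\varepsilon$ in $O(\varepsilon^{-2})$ steps [4], and the optimal deterministic complexity is of order $\varepsilon^{-1}$ [15]. Convergent Plug-and-Play methods typically impose such a condition [16] or use denoisers with gradient structure [9, 10]. Extensions allow controlled expansion [5] or assume a weak Minty inequality relative to one solution [6]. The latter cannot hold if a second nondegenerate solution exists. General Lipschitz maps require exponentially many evaluations [8, 17], and in infinite dimensions they need not have approximate fixed points [14].

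Our hypothesis comes from dynamical systems. Area contraction was used by Hartman and Olech [7]. Smith [18] and Li and Muldowney [13] proved that it forces bounded trajectories of $C^1$ vector fields on $\mathbb R^d$ to converge; see [21] for the subsequent theory of $k$-contraction. Their argument excludes periodic orbits and then applies Pugh's closing lemma. It relies on compactness and gives no rate or step size.

In this paper we show that area contraction produces a cost function $E$ with
$$\nabla E(x)=(I+\Omega(x))\,(x-T(x)),$$
where $\Omega$ is skew-symmetric and bounded independently of the dimension. Decompositions of this type were proposed by Ao [1] and constructed for linear systems by Kwon, Ao and Thouless [12]. To our knowledge, their global existence under area contraction is new. We use it to obtain convergence rates and a fixed point theorem that needs no compactness.

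We then prove two converses. Area contraction is the weakest convex, rotation-invariant Jacobian condition that makes Mann iteration converge, in a sense made precise in Proposition 7. Contraction of three-dimensional volumes gives no dimension-free bound for any algorithm.

## 2. Consensus Equilibrium: Lengths and Areas

In this section we state the hypothesis, express it in terms of the agents, and construct the cost function.

### 2.1. Area contraction

Throughout, $V=T-I$ is $L$-Lipschitz on $\mathbb R^d$, with $d\ge2$. For a matrix $J$ and orthonormal vectors $u,w$, put
$$\operatorname{tr}_{u,w}J=\langle Ju,u\rangle+\langle Jw,w\rangle,\qquad \operatorname{rot}_{u,w}J=\langle Ju,w\rangle-\langle Jw,u\rangle .$$
Write $s_1\ge s_2\ge\cdots$ for singular values. For $\delta\ge0$ we consider two conditions, each required at almost every $x$:
$$\operatorname{tr}_{u,w}DV(x)\le-\delta\quad\text{for all orthonormal }u,w,\tag{$A_\delta$}$$
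$$s_1(DT(x))+s_2(DT(x))\le2-\delta.\tag{$S_\delta$}$$

Condition $(A_\delta)$ says that the two largest eigenvalues of $(DT+DT^T)/2$ sum to at most $2-\delta$. For smooth $V$, it says that the flow of $\dot x=V(x)$ shrinks all areas at least as fast as $e^{-\delta t}$. It differs from the condition $s_1s_2<1$ on $T$ itself.

For $\delta>0$, let $K$ be any constant such that
$$|\operatorname{rot}_{u,w}DV|\le-K\operatorname{tr}_{u,w}DV\tag{3}$$
almost everywhere, for all orthonormal $u,w$. Set
$$\kappa=\sqrt{1+K^2},\qquad \rho_0=\frac1{4\kappa L}.$$
Under $(A_\delta)$ one can always take $K=2L/\delta$.

**Lemma 1.** *Condition $(S_\delta)$ implies $(A_\delta)$, and one can take $L=3$ and, if $\delta>0$, $K=\delta^{-1/2}$.*

*Proof.* Since $\|DT\|\le2$, we can take $L=3$. Let $B$ be the compression of $DT$ to the plane of $u,w$. Maximizing $\operatorname{tr}(OB)$ over rotations $O$ of this plane gives
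$$(\operatorname{tr}B)^2+(\operatorname{rot}B)^2\le(s_1(B)+s_2(B))^2\le(2-\delta)^2 .$$
Hence $g=2-\operatorname{tr}B$ satisfies $g\ge\delta$, and
$$(\operatorname{rot}B)^2\le(g-\delta)(4-g-\delta)\le4(g-\delta)\le g^2/\delta.\qquad\square$$

Condition $(S_\delta)$ can be checked on the agents alone, whatever the weights.

**Corollary 2.** *Let the reflected agents $R_i=2F_i-I$ be Lipschitz. Suppose that, for almost every $(v_1,\dots,v_N)$, the two largest numbers in the combined list of singular values of $DR_1(v_1),\dots,DR_N(v_N)$ sum to at most $2-\delta$. Then the map (1) satisfies $(S_\delta)$ for the inner product $\sum_i\mu_i\langle v_i,w_i\rangle$.*

*Proof.* For this inner product $\mathbf G_\mu$ is an orthogonal projection, so $2\mathbf G_\mu-I$ is an isometry. The Jacobian of $2\mathbf F-I$ is block diagonal with blocks $DR_i(v_i)$. $\square$

### 2.2. The hidden cost function

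**Theorem 3.** *Suppose $(A_\delta)$ holds on $\mathbb R^d$ with $\delta>0$. There are a locally Lipschitz function $E$ and a measurable field $\Omega$ of skew-symmetric matrices, with $\|\Omega\|\le K$, such that*
$$\nabla E=-(I+\Omega)V\quad\text{almost everywhere}.\tag{4}$$
*The fixed points of $T$ are exactly the critical points of $E$ in Clarke's sense. For all $x,w\in\mathbb R^d$ and $\rho>0$,*
$$E(x+\rho w)\le E(x)-\rho(1-\kappa L\rho)|w|^2+\kappa\rho\,|w|\,|w-V(x)|.\tag{5}$$
*If $T$ is $C^2$, then $E$ can be taken $C^1$, with*
$$\Omega(x)=\int_0^\infty D\varphi_t(x)^T\,(DV-DV^T)(\varphi_t(x))\,D\varphi_t(x)\,dt,\tag{6}$$
*where $\varphi_t$ is the flow of $V$.*

The obstruction to writing $V$ as a gradient is its curl. The curl acts on area elements, so it decays exponentially when pulled back by the flow, and (6) sums the resulting corrections. The proof is in Appendix A.

Taking $w=V(x)$ in (5) shows that Mann iteration with $\rho\le\rho_0$ is a descent method for $E$. The same holds with inexact agents: $E$ falls by at least $\rho|w|^2/2$ whenever the computed residual $w$ satisfies $|w-V(x)|\le|w|/(4\kappa)$.

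The function $E$ also gives a way to compare equilibria. If $V=-\nabla f$, then (6) vanishes and $E$ equals $f$ up to a constant.

## 3. Finding an Equilibrium

The estimates in this section do not involve the dimension, so we state them in a real Hilbert space $\mathcal H$ of dimension at least two. A Lipschitz map $T:\mathcal H\to\mathcal H$ is said to satisfy $(A_\delta)$, $(S_\delta)$ or (3) if its compression $P_YT|_Y$ does so for every subspace $Y$ of finite dimension at least two. For differentiable $T$, it suffices that the corresponding inequality hold at every point.

### 3.1. Global convergence of Mann iteration

**Theorem 4.** *Let $T:\mathcal H\to\mathcal H$ satisfy $(A_\delta)$ with $\delta>0$, and run (2) with $0<\rho\le\rho_0$.*

*(a) For every $m$,*
$$\sum_{k<m}|V(x_k)|^2\le\frac{\kappa}{\rho L}\bigl(|V(x_0)|+L|x_m-x_0|\bigr)^2 .$$

*(b) Either $|x_k|\to\infty$, or $x_k$ converges in norm to a fixed point of $T$. The same alternative holds for solutions of $\dot x=V(x)$.*

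*(c) Suppose $T$ maps a closed convex set $C$ of finite diameter $D$ into itself, and $x_0\in C$. Then $x_k$ converges to a fixed point in $C$. For $\rho=\rho_0$, at most $4\kappa^2(1+L)^2\varepsilon^{-2}$ iterates have residual $|V(x_k)|>\varepsilon D$.*

Part (a) follows from descent. Part (b) needs more, because square-summable steps do not imply convergence. We apply the construction behind Theorem 3 to arbitrary test vector fields. This bounds the area enclosed by any piece of the trajectory and its chord by a multiple of the squared length of the chord. A bounded curve with that property can neither double back closely nor keep moving a fixed distance. The details are in Appendix A.

The exponent two can be improved.

**Theorem 5.** *Let $T:\mathcal H\to\mathcal H$ satisfy $(A_\delta)$ with $\delta>0$. Choose $a\in[0,L]$ such that $\langle V(x)-V(y),x-y\rangle\le a|x-y|^2$ for all $x,y$. Let*
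$$1+\frac a{a+\delta}<p\le2,\qquad K_p=\frac{2L}{(p-1)\delta-(2-p)a},\qquad 0<\rho\le\frac1{2L(2+K_p)} .$$
*Then, with $\Delta=|x_m-x_0|$, the iterates (2) satisfy*
$$\sum_{k<m}|V(x_k)|^p\le\frac{3(1+K_p)}{\rho}\,\Delta\,\bigl(|V(x_0)|+L\Delta\bigr)^{p-1}.$$
*If $C$ and $x_0$ are as in Theorem 4(c), at most $3(1+K_p)(1+L)^{p-1}\rho^{-1}\varepsilon^{-p}$ iterates have residual greater than $\varepsilon D$.*

The threshold $1+a/(a+\delta)$ is the Kaplan–Yorke dimension [11] associated with the exponents $a$ and $-(a+\delta)$.

Both theorems extend to the anisotropic iteration $x_{k+1}=x_k+\rho HV(x_k)$ of [3], where $H$ is a symmetric positive definite matrix. Substituting $x=H^{1/2}z$ turns it into Mann iteration for the field $H^{1/2}V(H^{1/2}z)$, so the hypotheses are needed only for that field.

Preconditioning can therefore create area contraction. Suppose the symmetric part of $DV$ is bounded above by $a\,ee^T-b(I-ee^T)$, for a fixed unit vector $e$ and $a,b>0$. Then $H=h\,ee^T+(I-ee^T)$ gives $(A_\delta)$ with $\delta=b-ha$. This is positive for small $h$, however large $a$ is.

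### 3.2. The boundary case

The class $(S_0)$ contains all nonexpansive maps. We treat it by the usual device of pulling slightly toward the starting point.

**Theorem 6.** *Let $T:\mathcal H\to\mathcal H$ map a closed convex set $C$ of finite diameter $D$ into itself. Given $x_0\in C$ and $0<\varepsilon\le1$, a point with $|T(x)-x|\le\varepsilon D$ can be found with $O((1+L)^4\varepsilon^{-4})$ evaluations of $T$ under $(A_0)$, and with $O(\varepsilon^{-3})$ evaluations under $(S_0)$. The implied constants are absolute.*

*Proof.* The map $T_\varepsilon=(1-\varepsilon/2)T+(\varepsilon/2)x_0$ preserves $C$ and differs from $T$ there by at most $\varepsilon D/2$. Also, $T_\varepsilon-I$ has Lipschitz constant at most $L'=\max(L,1)$.

In the first case $T_\varepsilon$ satisfies $(A_\varepsilon)$, so we can take $\kappa^2=1+4L'^2\varepsilon^{-2}$. In the second it satisfies $(S_\varepsilon)$, so Lemma 1 gives $L'=3$ and $\kappa^2=1+\varepsilon^{-1}$. Apply Theorem 4(c) to $T_\varepsilon$ with accuracy $\varepsilon/2$. $\square$

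### 3.3. Beyond area contraction

Our first converse concerns Mann iteration.

**Proposition 7.** *Let $\mathcal J$ be an open convex set of $d\times d$ matrices that contains $0$ and is invariant under orthogonal conjugation. The following are equivalent.*

*(i) Every $J\in\mathcal J$ has $\operatorname{tr}_{u,w}J<2$ for all orthonormal $u,w$.*

*(ii) For every smooth $T$ with bounded range whose Jacobians lie in a compact subset of $\mathcal J$, there is $\rho\in(0,1)$ such that (2) converges from every starting point.*

*Proof.* If (i) holds, compactness gives $(A_\delta)$ for some $\delta>0$, and Theorem 4(c) applies to large balls.

Suppose (i) fails. By openness, some $J\in\mathcal J$ has trace greater than $2$ and nonzero rotation on some plane, which we identify with $\mathbb C$. Average the conjugates of $J$ over $SO(2)\times O(d-2)$. The result $J'\in\mathcal J$ preserves the plane and acts on it as multiplication by $\alpha+i\beta$, with $\alpha>1$ and $\beta\ne0$.

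Take a smooth, compactly supported $\chi:[0,\infty)\to[0,1]$ that equals one near zero and has $\sup_r|r\chi'(r)|$ small. The Jacobians of $T(x)=\chi(|x|)J'x$ lie close to the segment $[0,J']$, hence in a compact subset of $\mathcal J$.

The plane is invariant, and its only fixed point is $0$. A Mann step multiplies by $1-\rho+\rho\chi(|x|)(\alpha+i\beta)$. This factor never vanishes and has modulus greater than one near $0$. So no nonzero starting point in the plane gives a convergent sequence. $\square$

Our second converse concerns all algorithms. It shows that the phenomena of [8, 14, 17] already occur with Jacobians of rank two and small trace norm.

**Theorem 8.** *(a) There are absolute constants $c,\varepsilon_0>0$ such that the following holds for all large $d$. For every randomized algorithm making at most $e^{cd}$ evaluations, there is a Lipschitz map $T$ from $\mathbb R^d$ into the unit ball, with*
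$$\operatorname{rank}DT\le2,\qquad s_1(DT)+s_2(DT)\le2.8\quad\text{almost everywhere},\tag{7}$$
*on which the algorithm fails, with probability at least $1/2$, to output a point with $|T(x)-x|\le\varepsilon_0$.*

*(b) There is a Lipschitz map $T:\ell^2\to\ell^2$ that preserves a closed ball, whose finite-dimensional compressions satisfy (7), and for which $\inf_x|T(x)-x|>0$.*

The proof is in Appendix A. The maps in (7) have $s_1+s_2+s_3<3$. Thus, for self-maps of a ball, the condition
$$\tfrac1k\bigl(s_1(DT)+\dots+s_k(DT)\bigr)\le1$$
gives a dimension-free evaluation bound at every accuracy **if and only if $k\le2$**. To apply Theorem 6 here, first compose $T$ with the projection onto the ball, which does not increase the singular value bounds.

The constant $2$ in $(S_0)$ cannot be raised either. For $T$ as in (7) and $0<t\le1$, the map $(1-t)I+tT$ has $s_1+s_2\le2+0.8t$ and is equally hard at accuracy $t\varepsilon_0$.

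## 4. Examples

### 4.1. A planar model

Let $V(x)=Bx$ with $B=\begin{pmatrix}1&1\\-1&-2\end{pmatrix}$. This field has a saddle and is not a gradient. Since $\operatorname{tr}B=-1$, formula (6) gives $\Omega=B-B^T$, and
$$-(I+\Omega)B=\begin{pmatrix}1&3\\3&4\end{pmatrix}.$$
This matrix is symmetric, as Theorem 3 requires, and $E(x)=\tfrac12x_1^2+3x_1x_2+2x_2^2$.

### 4.2. A denoiser with two competing explanations

For the prior $\frac12N(m,I)+\frac12N(-m,I)$ and unit Gaussian noise, the posterior mean is
$$F_1(v)=\tfrac12v+\tfrac12m\tanh(\langle m,v\rangle/2).$$
Take $|m|^2=3$. Then $DR_1$ has rank one and norm at most $3/2$. The data agent $F_2(v)=(v+y)/2$ has constant reflection, so $(S_{1/2})$ holds.

For $y=0$ the fixed point equation reduces to $v_1=(2\mu_1-1)R_1(v_1)$. It has exactly three solutions when $\mu_1>5/6$.

Now add any $0.1$-Lipschitz error to $R_1$, and include any number of further agents with $0.3$-Lipschitz reflections. None of these maps needs a symmetric Jacobian. Corollary 2 gives $(S_{0.1})$. Since $T$ is a bounded map plus a contraction, it preserves all large balls. Theorems 3–5 therefore give a cost function and global convergence, with constants independent of $n$ and $N$.

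### 4.3. A moving expanding direction

Let $R(v)$ keep only the largest entry of the positive part $v_+$, reduced by the second largest. Where these entries are positive, untied, and at positions $i,j$, the Jacobian is $e_i(e_i-e_j)^T$. Almost everywhere else it is $e_ie_i^T$ or zero. Hence $s_1+s_2\le\sqrt2$.

The expanding directions $e_i-e_j$ span a space of dimension $n-1$. So our hypothesis does not confine expansion to a fixed low-dimensional subspace.

## 5. Conclusion

When the flow of a CE problem contracts areas, the problem has a cost function even if none of its agents does. Bounded Mann sequences with a small fixed step then converge, with residual bounds independent of the dimension. For conditions on the average of the leading singular values, dimension-free guarantees extend from lengths to areas and fail for volumes.

The hypothesis permits only one expanding direction at each point, and we do not claim that large trained networks satisfy it. We do not know whether the exponents in Theorems 5 and 6 are optimal. We also leave open whether the multiplicative condition $s_1s_2\le\theta<1$ admits a dimension-free algorithm.

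## Appendix A. Proofs

We use two reductions.

First, the Lipschitz bounds, $(A_\delta)$ and (3) are convex conditions on $DV$. Mollification preserves them and approximates $V$ uniformly. Any fixed number of Mann iterates depends continuously on $V$, so inequalities about them need only be proved for smooth $V$.

Second, finitely many iterates in $\mathcal H$, together with their images, lie in a finite-dimensional subspace. They are also Mann iterates of the compression of $T$ to that subspace. So such inequalities need only be proved in $\mathbb R^d$.

For a vector field $W$, write $\operatorname{curl}W=DW-DW^T$. Write $|u\wedge w|$ for the area of the parallelogram spanned by $u$ and $w$. A skew matrix $\omega$ satisfies $|\langle\omega u,w\rangle|\le\|\omega\|\,|u\wedge w|$.

**Lemma 9.** *Let $V$ be $C^2$ and satisfy $(A_\delta)$ with $\delta>0$. Let $W$ be a $C^2$ field with $\|\operatorname{curl}W\|\le b$. Put $\Phi_t=D\varphi_t$ and*
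$$\Omega_W=\int_0^\infty\Phi_t^T\,(\operatorname{curl}W\circ\varphi_t)\,\Phi_t\,dt .$$
*Then $\Omega_W$ is continuous and skew, $\|\Omega_W\|\le b/\delta$, and $W+\Omega_WV$ is the gradient of a $C^1$ function. Moreover, $\|\Omega_V\|\le K$.*

*Proof.* The flow is global because $V$ is Lipschitz. It satisfies $\dot\Phi_t=(DV\circ\varphi_t)\Phi_t$ and $V\circ\varphi_t=\Phi_tV$.

For orthonormal $u,w$, let $\alpha(t)=|\Phi_tu\wedge\Phi_tw|$. By Liouville's formula, $\dot\alpha/\alpha$ is the trace of $DV\circ\varphi_t$ on the plane spanned by $\Phi_tu$ and $\Phi_tw$. Hence
$$\alpha(t)\le e^{-\delta t}.\tag{8}$$
So the skew matrix $\omega_t=\Phi_t^T(\operatorname{curl}W\circ\varphi_t)\Phi_t$ has norm at most $be^{-\delta t}$. This gives uniform convergence of the integral and the bound $b/\delta$. For $W=V$, (3) gives $|\langle\omega_tu,w\rangle|\le-K\dot\alpha(t)$, which integrates to $\|\Omega_V\|\le K$.

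The remaining step is Cartan's homotopy formula in coordinates. Define
$$W_t=\Phi_t^T(W\circ\varphi_t)-\nabla\int_0^t\langle W,V\rangle\circ\varphi_s\,ds .$$
Since $\nabla\langle W,V\rangle=DW^TV+DV^TW$, we have
$$\partial_tW_t=\Phi_t^T\bigl[(DW-DW^T)V\bigr]\circ\varphi_t=\omega_tV .$$
Thus $W_t\to W+\Omega_WV$ locally uniformly.

In $DW_t$, all terms other than $\Phi_t^T(DW\circ\varphi_t)\Phi_t$ are symmetric. So $\operatorname{curl}W_t=\omega_t$, which tends to zero uniformly. By Stokes' theorem, the continuous limit field has zero circulation around every triangle. It is therefore a gradient. $\square$

### Proof of Theorem 3

Suppose first that $V$ is $C^2$. Lemma 9 with $W=V$ gives (4) and (6). Since $\langle\Omega w,w\rangle=0$ and $\|I+\Omega\|\le\kappa$, all $z$ and $w$ satisfy
$$\langle\nabla E(z),w\rangle=-|w|^2-\langle(I+\Omega(z))(V(z)-w),w\rangle\le-|w|^2+\kappa|w|\,|V(z)-w|.\tag{9}$$
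Integrating along $z=x+sw$, $0\le s\le\rho$, gives (5).

For Lipschitz $V$, take mollifications $V_j$ and normalize $E_j(0)=0$. The functions $E_j$ are locally Lipschitz, uniformly in $j$. Along a subsequence, $E_j\to E$ locally uniformly and $\Omega_j\to\Omega$ weak-star in $L^\infty$. Since $V_j\to V$ uniformly, (4) and (5) pass to the limit.

The Clarke subdifferential at $x$ is the convex hull of limits of nearby gradients, taken outside any null set. By continuity of $V$, each of its elements has the form $-(I+\Omega')V(x)$ with $\Omega'$ skew. Such a vector vanishes exactly when $V(x)=0$. $\square$

### Proof of Theorem 4

Write $V_k=V(x_k)$. Since $\rho L\le1/4$,
$$|V_{k+1}-V_k|\le\rho L|V_k|\le|V_k|/4.\tag{10}$$
We may assume $V_0\neq0$, and then no $V_k$ vanishes. Define the polygon
$$\gamma(t)=x_k+(t-k\rho)V_k\qquad(k\rho\le t\le(k+1)\rho),$$
and let $\gamma'$ be its right derivative. Then $|V(\gamma)-\gamma'|\le\rho L|\gamma'|$.

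*Step 1: energy.* Take $V$ smooth. For $s<t$, put
$$\Delta=|\gamma(t)-\gamma(s)|,\qquad v=|V(\gamma(s))|,\qquad B=v+L\Delta .$$
By (9), $\frac d{dt}E(\gamma)\le-|\gamma'|^2/2$. Integrating the bound $|\nabla E|\le\kappa|V|$ along the chord gives
$$\int_s^t|\gamma'|^2\le2\kappa\bigl(v\Delta+L\Delta^2/2\bigr)\le2\kappa B\Delta.\tag{11}$$
By the reductions, (11) holds in general. Its first inequality, with $s=0$ and $t=m\rho$, proves (a). It also shows that $\gamma$ is injective.

*Step 2: area.* Let $\Lambda_{s,t}$ be the loop formed by $\gamma[s,t]$ and its chord. We claim that every smooth $W$ with $\|\operatorname{curl}W\|\le1$ satisfies
$$\Bigl|\oint_{\Lambda_{s,t}}W\cdot dx\Bigr|\le A\Delta^2,\qquad A=5+303\,\kappa L/\delta.\tag{12}$$
Again we may take $V$ smooth. Iterating (10) gives
$$|\gamma'(u)-\gamma'(s)|\le(e^{3/8}-1)|\gamma'(s)|\le\tfrac12|\gamma'(s)|\qquad\text{for }s\le u\le s+\tfrac1{8L}.$$

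If $t-s\le1/(8L)$, the arc therefore has length at most $3\Delta$. The cone over it from $\gamma(s)$ has area at most $9\Delta^2/2$, and Stokes' theorem gives (12).

Otherwise $\int_s^t|\gamma'|^2\ge|\gamma'(s)|^2/(32L)$. Since $v\le\frac54|\gamma'(s)|$, (11) gives $v^2\le100\kappa LB\Delta$. Hence $B^2\le2v^2+2L^2\Delta^2\le202\kappa LB\Delta$, that is,
$$B\le202\kappa L\Delta .$$
By Lemma 9, the circulation of $W$ equals that of $-\Omega_WV$. The chord contributes at most $B\Delta/\delta$. On the arc, skewness gives
$$|\langle\Omega_WV(\gamma),\gamma'\rangle|=|\langle\Omega_W(V(\gamma)-\gamma'),\gamma'\rangle|\le\rho L|\gamma'|^2/\delta .$$
By (11), the arc contributes at most $B\Delta/(2\delta)$. This proves (12).

Inequality (12) also holds for finite sums $\sum_j\oint f_j\,dg_j$, where the $f_j$ and $g_j$ are $1$-Lipschitz and the supports of the $f_j$ are at positive mutual distance. Indeed, after a slight mollification, the field $\sum_jf_j\nabla g_j$ has curl of norm at most one. The Stieltjes integrals converge because the mollified functions converge uniformly and remain $1$-Lipschitz.

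*Step 3: no close returns.* We prove the three-point condition
$$|\gamma(s)-\gamma(t)|\ge c_1|\gamma(s)-\gamma(u)|\qquad(s\le u\le t),\qquad c_1=\frac1{2(A+1)}.\tag{13}$$
Fix $0<u<\bar t$. Put $z=\gamma(u)$, $\Gamma=\gamma[u,\bar t]$, and
$$\lambda=\inf_{0\le s<u}\frac{\operatorname{dist}(\gamma(s),\Gamma)}{|\gamma(s)-z|}\le1 .$$
The polygon is injective, and consecutive velocities have positive inner product by (10). So the ratio equals one for $s$ near $u$. The infimum is therefore positive and attained.

Suppose $\lambda<1$. Choose a minimizing $s$ and a point $\gamma(t)\in\Gamma$ nearest to $\gamma(s)$. With $r=|\gamma(s)-z|$, the chord has length $\Delta=\lambda r$. Set
$$g(x)=|x-z|,\qquad f(x)=\min\{\operatorname{dist}(x,\Gamma),\ \lambda g(x)\}.$$
On $\gamma[s,u]$ we have $f=\lambda g$, so $\int f\,dg=-\lambda r^2/2$. On $\gamma[u,t]$ we have $f=0$. The chord contributes at most $\Delta^2$ in absolute value. Thus (12) gives
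$$\lambda r^2/2\le(A+1)\lambda^2r^2 .$$
Hence $\lambda\ge c_1$, which proves (13).

*Step 4: finitely many large moves.* Suppose $t_0<\dots<t_{2q}$ and $|\gamma(t_j)-\gamma(t_{j-1})|>r$ for every $j$. Put $\Delta=|\gamma(t_{2q})-\gamma(t_0)|$ and $r'=c_1r/2$.

By (13), each arc has diameter at most $2/c_1$ times the length of its chord. So $\gamma[t_0,t_{j-1}]$ and $\gamma[t_j,t_{2q}]$ are at distance at least $r'$. For even $j$, define
$$f_j(x)=\bigl(r'/3-\operatorname{dist}(x,\gamma[t_{j-1},t_j])\bigr)_+,\qquad g_j(x)=\min\{\operatorname{dist}(x,\gamma[t_0,t_{j-1}]),\ r'\}.$$
The supports of the $f_j$ are at mutual distance at least $r'/3$.

Along the polygon, $g_j$ equals $0$ up to time $t_{j-1}$ and equals $r'$ from time $t_j$ on. Between these times, $f_j=r'/3$. So each even $j$ contributes $r'^2/3$ to $\sum_j\int f_j\,dg_j$. The chord contributes at most $r'\Delta/3$ in total, and $r'\le\Delta$. By (12),
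$$q\le4(3A+1)\,c_1^{-2}\,\Delta^2/r^2.\tag{14}$$

*Step 5: conclusion.* If $|x_k|$ does not tend to infinity, there is a bounded subsequence. Then (13) with $s=0$ shows that all of $\gamma$ is bounded, and (14) shows that it is Cauchy. Since $\rho V_k=x_{k+1}-x_k\to0$, the limit is a fixed point.

The constants in (13) and (14) do not depend on $\rho$. As $\rho\to0$, the polygons converge uniformly on bounded time intervals to the solution of $\dot x=V(x)$. That solution therefore satisfies (13) and (14), and the same alternative follows. This proves (b).

In (c), the iterates stay in $C$ provided $\rho\le1$. If $C$ has more than one point, this is automatic when $L\ge1/4$. In general, it follows from $\rho\le1$, which is part of the definition of the Mann iteration (2); one may always enlarge $L$ to $1/4$ so that $\rho_0\le1$, and we adopt this convention for $L$ in Theorems 4 and 5. Then $|V_0|\le D$ and $|x_m-x_0|\le D$, so (c) follows from (a) and (b). $\square$

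### Proof of Theorem 5

Take $V$ smooth on $\mathbb R^d$. For $\nu>0$, let $W=(|V|^2+\nu)^{(p-2)/2}V$. Since $1<p\le2$,
$$|W|\le|V|^{p-1},\qquad\|\operatorname{curl}W\|\le2L(|V|^2+\nu)^{(p-2)/2}.$$
By Lemma 9, $W+U$ is a gradient, where $U=\Omega_WV$ is orthogonal to $V$.

Fix $x$ with $V(x)\ne0$ and a unit vector $u$, and write $v_t=V(\varphi_t(x))=\Phi_tV(x)$. The quantity $|v_t\wedge\Phi_tu|$ is at most $e^{-\delta t}|V(x)|$ by (8). It is also at most $e^{at}|v_t|$, because $\|\Phi_t\|\le e^{at}$. Interpolating with exponents $p-1$ and $2-p$ gives
$$|\langle U(x),u\rangle|\le2L\int_0^\infty|v_t|^{p-2}\bigl(e^{-\delta t}|V(x)|\bigr)^{p-1}\bigl(e^{at}|v_t|\bigr)^{2-p}dt=K_p|V(x)|^{p-1}.$$
Consequently, the integral of $W+U$ along the chord from $x_0$ to $x_m$ is at most
$$(1+K_p)\,\Delta\,(|V_0|+L\Delta)^{p-1}.\tag{15}$$

This equals its integral along the polygon. At $z=x_k+sV_k$ with $0\le s\le\rho$, we have $|V(z)-V_k|\le\rho L|V_k|$ and $\langle U(z),V_k\rangle=\langle U(z),V_k-V(z)\rangle$. So, for $V_k\ne0$, the integrand is at least
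$$(|V(z)|^2+\nu)^{(p-2)/2}\langle V(z),V_k\rangle-K_p\rho L\,|V(z)|^{p-1}|V_k| .$$
As $\nu\to0$, this converges uniformly in $s$ to a quantity that is at least
$$|V(z)|^{p-1}|V_k|\bigl(1-(2+K_p)\rho L\bigr)\ge\tfrac38|V_k|^p .$$
Hence $\frac38\rho\sum_{k<m}|V_k|^p$ is bounded by (15). The counting statement follows as in Theorem 4(c). $\square$

### Proof of Theorem 8

As in [8], the fixed point is placed at the end of a long path. To obtain (7), we first retract space onto a union of coordinate quadrants and then perturb slightly.

*Step 1: the retraction.* Let $M\ge3$. For $\xi\in\mathbb R^M$, let $\theta(\xi)$ be the third largest entry of $\xi_+$, and set
$$S(\xi)_l=(\xi_l-\theta(\xi))_+ .$$
The map $S$ is $2$-Lipschitz for the maximum norm. It takes values in the set $\mathcal K$ of nonnegative vectors with at most two nonzero entries.

The positions of the largest positive entries divide $\mathbb R^M$ into convex cells. On each cell, $S$ is linear and maps into a single coordinate quadrant. It is either a coordinate projection of rank at most two, or has the form
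$$\xi\mapsto(\xi_i-\xi_k)e_i+(\xi_j-\xi_k)e_j .$$
The latter map has nonzero singular values $\sqrt3$ and $1$.

*Step 2: the perturbation.* Write $y\in\mathcal K$ as $\alpha e_i+\beta e_j$, with $i\ne j$ and $\alpha\ge\beta\ge0$. Put $r=\alpha+\beta$. Let $\nu=1$ if $|i-j|=1$, and $\nu=0$ otherwise. Define
$$\begin{aligned}
B_0(y)&=(\alpha-\beta)e_i+\nu\beta(e_i+e_j),\\
B_+(y)&=(\alpha-\beta)e_{\min(i+1,M)}+2\nu\beta\,e_{\max(i,j)},\\
B_-(y)&=(\alpha-\beta)e_{\max(i-1,1)}+2\nu\beta\,e_{\min(i,j)}.
\end{aligned}$$
These formulas do not depend on the choices available when $\alpha=\beta$ or $\beta=0$.

Let $(w_-,w_0,w_+)(r)$ equal $(2,0,0)$ for $r\le1$, $(0,2,0)$ at $r=2$, $(0,0,2)$ at $r=3$, and $(0,0,0)$ for $r\ge4$, with linear interpolation in between. Set
$$h(y)=w_-B_-+w_0B_0+w_+B_++(1-r)_+e_1,\qquad\psi(y)=(1-\eta)y+\eta h(y).$$
Then $h\ge0$ and $\|h\|_1\le8$. On each quadrant, $h$ has an absolute Lipschitz constant, and $\psi$ involves at most seven coordinates. Fix an absolute $\eta\in(0,1)$ so small that $\psi$ is $1.01$-Lipschitz on each quadrant. Put $T_0=\psi\circ S$.

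*Step 3: no early fixed points.* We show that $S(\psi(y))\ne y$ whenever $y\in\mathcal K$ and $y_M=0$. Suppose otherwise, and put $g=h(y)-y$ and $\theta=\theta(\psi(y))$. Then
$$\eta g_l=\theta\ge0\quad\text{for every }l\text{ with }y_l>0.\tag{16}$$
If $\psi(y)$ has at most two nonzero entries, then $\theta=0$ and $S(\psi(y))=\psi(y)$, so $g=0$.

First let $r\le1$. If $y=re_1$, including $y=0$, then $\psi(y)$ is a multiple of $e_1$ and $g=e_1$, a contradiction. Otherwise the largest index $l$ in the support is at least two. Then $h_l=0$ and $g_l<0$, contrary to (16).

Now let $r>1$. At most one of $w_\pm$ is nonzero. Call it $w$, and call the corresponding direction along the indices *forward*. If both vanish, take $w=0$ and either direction. The pair $(w_0,w)$ never equals $(1,0)$. There are three cases.

- **$\beta=0$.** Here $\psi(y)$ has at most two nonzero entries, so $h(y)=y$. This forces $(w_0,w)=(1,0)$, unless $i=1$ and $w=w_->0$. In that exceptional case $w_0+w=2$, so $h(y)=2y$. Both are contradictions.
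- **$\beta>0$ and $\nu=0$.** Here $h_j=0$, so $g_j<0$, contrary to (16).
- **$\beta>0$ and $\nu=1$.** Let $l$ and $l'$ be the rear and forward indices of the support. Then
$$g_l=(w_0-1)y_l,\qquad g_{l'}\ge(w_0-1)y_{l'}+2w\beta .$$
If $w=0$, then $\psi(y)$ has two nonzero entries, which forces $w_0=1$, a contradiction. If $w>0$, then (16) gives $w_0\ge1$, hence $g_{l'}>0$ and $\theta>0$. So $\psi(y)$ has a third nonzero entry, which requires $i=l'$. Then $y_{l'}\ge y_l$ and $g_{l'}>g_l$, contrary to (16).

The continuous function $\|S(\psi(y))-y\|_\infty$ is therefore positive on every quadrant with indices $i,j<M$. It is at least $2\eta$ when $r\ge4$. As a function of $(y_i,y_j)$, it depends only on which of the indices $1,i,i\pm1,j,j\pm1$ coincide, and there are finitely many such patterns. By compactness, it has an absolute lower bound $2\varepsilon_1>0$. Since $S$ is $2$-Lipschitz,
$$\|T_0(\xi)-\xi\|_\infty\ge\varepsilon_1\qquad\text{whenever }\xi_M\le0.\tag{17}$$

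*Step 4: proof of (b).* Use the same construction on $\ell^2$, with $M=\infty$. Then (17) holds for every $\xi$. Also $|T_0(\xi)|\le(1-\eta)|\xi|+8\eta$, so the ball of radius $8$ is preserved.

Differences of values of $S$ have at most four nonzero entries, so $S$ is Lipschitz on $\ell^2$. Joining $y$ and $y'$ through their coordinatewise minimum shows that $\psi$ is Lipschitz on $\mathcal K$.

A finite-dimensional subspace meets the countably many cells in convex sets, so almost every point of it is interior to one of these sets. By Steps 1 and 2, the compression of $T_0$ has, almost everywhere, a derivative of rank at most two with $s_1+s_2\le1.01(1+\sqrt3)<2.8$.

*Step 5: embedding in $\mathbb R^d$.* Fix an absolute constant $\tau>0$ so small that
$$34\tau<\varepsilon_1,\qquad 1.01(1+6\tau)(1+\sqrt3)\le2.8,\qquad(1+6\tau)(16-8\eta)\le16 .$$
Let $Z$ be a matrix with unit columns $z_1,\dots,z_M\in\mathbb R^d$. Call $Z$ *admissible* if $|\langle z_i,z_j\rangle|\le\tau$ for all $i\ne j$. Let $\Pi$ be the projection onto the ball of radius $16$, and define
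$$\xi(x)=Z^T\Pi x-\tau\mathbf 1,\qquad T(x)=Z\,T_0(\xi(x)).$$

Suppose $Z$ is admissible. Every submatrix of at most seven columns has norm at most $\sqrt{1+6\tau}$. Hence
$$|T(x)|\le(1+6\tau)\bigl(16(1-\eta)+8\eta\bigr)\le16,\qquad\|T_0(\xi(x))\|_1\le32 .$$
Almost every $x$ has a neighborhood that $\xi$ maps into one cell. Since $\Pi$ is nonexpansive, Steps 1 and 2 give (7).

If $|T(x)-x|\le\tau$, then also $|T(x)-\Pi x|\le\tau$. With $\xi=\xi(x)$, this gives
$$\|T_0(\xi)-\xi\|_\infty\le\|(I-Z^TZ)T_0(\xi)\|_\infty+2\tau\le34\tau .$$
By (17), every such $x$ satisfies
$$\langle\Pi x,z_M\rangle>\tau.\tag{18}$$

*Step 6: the evaluation bound.* We use the standard method of hiding a chain in random directions; see, for example, [20]. Choose the $z_l$ independently and uniformly on the unit sphere. The spherical cap bound [2] states that $\mathbb P(\langle u,z_l\rangle>t)\le e^{-dt^2/2}$ for a unit vector $u$ and $t\ge0$. So $Z$ is admissible except with probability $M^2e^{-d\tau^2/2}$.

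Fix the internal randomness of an algorithm that makes $M-1$ queries, and count its output as query $M$. Define $T^{(k)}$ as $T$ was defined, but with the entries $\xi_l$, $l\ge k$, replaced by zero. This map depends only on $z_1,\dots,z_k$. It agrees with $T$ at $x$ whenever $\langle\Pi x,z_l\rangle\le\tau$ for all $l\ge k$.

Simulate the algorithm, answering query $k$ with $T^{(k)}$. Then query $k$ is independent of $z_k,\dots,z_M$. Except with probability $M^2e^{-d\tau^2/512}$, every query $x^{(k)}$ satisfies $\langle\Pi x^{(k)},z_l\rangle\le\tau$ for all $l\ge k$. On this event the simulation coincides with the true run, and the output violates (18).

Take $M=\lceil e^{cd}\rceil+1$ with $c=\tau^2/2048$. Both exceptional probabilities tend to zero. By averaging, some admissible $Z$ makes the randomized algorithm fail with probability at least $1/2$. Rescaling the ball to radius one proves (a), with $\varepsilon_0=\tau/16$. $\square$

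*Note on the step size.* The statements about invariant sets in Theorems 4(c) and 5 require $\rho\le1$. As noted in Step 5 of the proof of Theorem 4, they are to be read with the Lipschitz bound chosen so that $L\ge1/4$, which makes this automatic.
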